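# Shrinkage Strategies in Linear Mixed Effect Models: The Order of the Largest Asymptotic Gain over the Ridge Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** In longitudinal studies with correlated predictors, a candidate sub-model is often used to improve the ridge estimator of the fixed effects of interest. We ask how much risk can be saved at the sub-model by an estimator whose asymptotic risk, under local alternatives, never exceeds that of the ridge full model estimator. The setting is a Gaussian linear mixed model with known covariance, a fixed number of predictors, a non-singular limiting design and a ridge parameter of order at most $\sqrt n$. We propose an explicit shrinkage estimator, derive its asymptotic bias and risk, and show that it strictly dominates the ridge estimator whenever such a saving is possible. We then determine the largest saving over all estimators, up to absolute constants, for every such design and every positive definite quadratic loss. In two limiting cases of strong multicollinearity we also find the exact constant. Rules that satisfy Stein's pointwise condition for dominance miss the optimum by an unbounded logarithmic factor in these cases.

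**Keywords:** linear mixed model; ridge estimation; shrinkage estimation; multicollinearity; asymptotic bias and risk; restricted risk estimation

## 1. Introduction

Repeated measurements in medicine, genetics and the social sciences are usually analysed with the linear mixed model (LMM) [1]. Their predictors tend to be correlated, which makes ridge estimation [2] attractive. The analyst may also suspect that some predictors are inactive. Dropping them reduces variance if the suspicion is right and causes bias if it is wrong.

Pretest and shrinkage strategies compromise between the full model and the sub-model. Opoku, Ahmed and Nathoo [3] develop ridge versions of these strategies for the LMM. They give asymptotic bias and risk formulas and conclude that their Stein-type estimator dominates the ridge full model estimator. Ref. [4] gives risk formulas for related generalized ridge estimators. Ref. [5] treats ultra-high-dimensional regression and makes no claim of uniform dominance.

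Dominance by a scalar Stein factor is known to require a trace condition [6,7]. The condition fails when the potential saving is concentrated in one or two directions, as it often is under multicollinearity. Without a ridge penalty, coordinate-dependent shrinkage restores dominance as soon as there are three directions [8]. Refs. [9,10] select such estimators to perform well near a target. However, the saving guaranteed by the risk bounds in [7,9,10] is at most of the order of what remains after the two leading directions are discarded.

Minimizing risk near a target subject to a bound on the maximum risk is the problem of Hodges and Lehmann [11]. Bickel [12,13] studies it for a normal mean and for nested models, and compares the optimum with the limited translation rules of [14]. Refs. [15,16] consider multivariate versions, and ref. [17] computes related scalar solutions numerically. To our knowledge, the order of the optimal saving for a general covariance and loss has not been determined.

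To formulate our results, let $d_1\ge d_2\ge\cdots$ be the variances saved by the sub-model along its principal directions. Let $s$ be the squared asymptotic bias of the ridge estimator, and put $T_j=s+\sum_{i\ge j}d_i$. We work in the Gaussian, known-covariance, fixed-dimension framework of the theory in [3]. When $T_3>0$, we show that the largest saving compatible with dominance is, up to absolute constants,

$$
\frac{\sqrt{T_1T_2}}{\ell}\sqrt{\log(e\ell)\,\log\!\big(e\ell\sqrt{T_1/T_2}\big)},\qquad \ell=\log(eT_2/T_3).
$$

When $T_3=0$ no saving is possible, so the dominance statement in [3] needs a condition. An explicit estimator attains the order $\sqrt{T_1T_2}/\ell$, which can already be arbitrarily larger than $T_3$.

Our construction uses Stein's risk identity and superharmonic functions [18], with a scale mixture in the spirit of [8,19]. The upper bound starts from an energy inequality of the kind used by Brown [20]. The exact constants use an extremal theorem of Siegel [21,22].

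Section 2 describes the model and the estimators. Section 3 states the asymptotic results, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

## 2. Model and Estimation Strategies

### 2.1. Linear Mixed Model

For independent subjects $i=1,\dots,n$, let

$$
Y_i=X_i\beta+Z_ia_i+\epsilon_i ,
$$

where the random effects $a_i$ and the errors $\epsilon_i$ are independent centred normal vectors. Stacking gives $Y\sim\mathcal N(X\beta,V)$. As in the theory of [3], $V$ is treated as known.

Partition $\beta$ into the coefficients of interest $\beta_1\in\mathbb R^{p_1}$ and the doubtful coefficients $\beta_2\in\mathbb R^{p_2}$. The sub-model is $\beta_2=0$. The loss is $\|v\|_Q^2=v^TQv$ with $Q$ positive definite.

Put $B_n=X^TV^{-1}X/n$, assumed non-singular. For a positive definite matrix $B$ partitioned like $\beta$, define

$$
B_{11.2}=B_{11}-B_{12}B_{22}^{-1}B_{21},\qquad B_{22.1}=B_{22}-B_{21}B_{11}^{-1}B_{12},
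$$

$$
M=B_{11}^{-1}B_{12}B_{22.1}^{-1/2},\qquad D=M^TQM .
$$

A subscript $n$ denotes the same matrices computed from $B_n$.

### 2.2. Ridge Full Model and Sub-Model Estimator

Let $(\tilde\beta_1,\tilde\beta_2)$ be the generalized least squares estimator, and put $z_n=\sqrt n\,B_{22.1,n}^{1/2}\tilde\beta_2$. The ridge full model estimator of [3] and the unpenalized sub-model estimator are

$$
\hat\beta_1^{\rm RFM}=(nB_{11.2,n}+kI)^{-1}nB_{11.2,n}\tilde\beta_1,\qquad 
\hat\beta_1^{\rm SM}=\tilde\beta_1+n^{-1/2}M_nz_n .
$$

We estimate the scaled squared ridge bias by $\hat s=n\|\hat\beta_1^{\rm RFM}-\tilde\beta_1\|_Q^2$.

### 2.3. Harmonic Shrinkage Estimation Strategy

The ridge-type path

$$
\hat\beta_1(t)=\tilde\beta_1+n^{-1/2}M_n(I+tD_n)^{-1}z_n,\qquad t\ge0,
$$

runs from $\hat\beta_1^{\rm SM}$ to $\tilde\beta_1$. We define the harmonic shrinkage (HS) estimator as an average along this path:

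$$
\hat\beta_1^{\rm HS}=\frac{\int_0^\infty\hat\beta_1(t)w_n(t)\,dt}{\int_0^\infty w_n(t)\,dt},\qquad 
w_n(t)=\frac{\exp\{-[\hat s\,t+z_n^T(I+tD_n)^{-1}z_n]/4\}}{\det(I+tD_n)^{1/2}} . \tag{1}
$$

If $\int w_n=\infty$, we set $\hat\beta_1^{\rm HS}=\tilde\beta_1$. The estimator requires only one-dimensional integrals and has no tuning parameter beyond $k$.

## 3. Asymptotic Results

**Assumption 1.** *The dimensions $p_1,p_2$ are fixed, $B_n\to B$ with $B$ positive definite, and $k=k_n\ge0$ is non-random with $k/\sqrt n\to\lambda\in[0,\infty)$.*

Fix $\beta_1$ and consider the local alternatives

$$
K_n:\quad \beta_{1(n)}=\beta_1+h/\sqrt n,\qquad \beta_{2(n)}=\kappa/\sqrt n .
$$

The case $h=0$ is the one used in [3]. We let $h$ vary so that an estimator cannot profit from guessing $\beta_1$. The asymptotic distributional bias and the asymptotic risk are

$$
\mathrm{ADB}(\hat\beta_1^*)=\lim_n\sqrt n\,E(\hat\beta_1^*-\beta_{1(n)}),\qquad 
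R(\hat\beta_1^*;h,\kappa)=\limsup_n\, nE\|\hat\beta_1^*-\beta_{1(n)}\|_Q^2 .
$$

Since $\sqrt n(\hat\beta_1^{\rm RFM}-\tilde\beta_1)\to-\lambda B_{11.2}^{-1}\beta_1$ in mean square and $B_{11.2}^{-1}=B_{11}^{-1}+MM^T$, the ridge estimator has the constant risk

$$
R^{\rm RFM}=\operatorname{tr}(QB_{11}^{-1})+\operatorname{tr}D+s,\qquad s=\lambda^2\|B_{11.2}^{-1}\beta_1\|_Q^2 .
$$

We say that $\hat\beta_1^*$ *dominates* the ridge estimator if $R(\hat\beta_1^*;h,\kappa)\le R^{\rm RFM}$ for all $h,\kappa$. Its *gain* is $R^{\rm RFM}-\sup_hR(\hat\beta_1^*;h,0)$. Let $\Gamma$ be the supremum of the gains of all dominating estimators.

Let $d_1\ge d_2\ge\cdots$ be the eigenvalues of $D$, followed by zeros. Exactly $\operatorname{rank}(B_{12})$ of them are positive. With $U_j$ independent standard normal variables, put

$$
T_j=s+\sum_{i\ge j}d_i,\qquad H=\left\{E\,\frac1{s+\sum_jd_jU_j^2}\right\}^{-1}.
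$$

The estimator (1) takes its name from the harmonic mean $H$. When $T_3>0$, put also

$$
a=\sqrt{T_1/T_2},\qquad \ell=\log(eT_2/T_3),\qquad H_0=\sqrt{T_1T_2}/\ell .
$$

The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds with absolute constants. These constants do not depend on $p_1,p_2,B,Q,\lambda$ or $\beta_1$.

We first reduce the problem to one observation $z\sim\mathcal N_{p_2}(\theta,I)$. A *rule* is a measurable map $g:\mathbb R^{p_2}\to\mathbb R^{p_2}$, and its gain function is

$$
G_g(\theta)=T_1-E_\theta\|z+g(z)-\theta\|_D^2 .
$$

**Proposition 1.** *Under Assumption 1,*

$$
\Gamma=\sup\{G_g(0):\ G_g(\theta)\ge0\text{ for all }\theta\}. \tag{2}
$$

*For each $\varepsilon>0$, there is a single estimator that dominates the ridge estimator with gain at least $\Gamma-\varepsilon$ at every $\beta_1$.*

**Proof.** See Appendix A. □

**Theorem 1.** *Suppose Assumption 1 holds and $T_3>0$. Let $z\sim\mathcal N(B_{22.1}^{1/2}\kappa,I)$, and let $w(t)$ be the weight in (1) with $(z,D,s)$ in place of $(z_n,D_n,\hat s)$. Under $K_n$,*

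$$
\mathrm{ADB}(\hat\beta_1^{\rm HS})=M\,E\,\frac{\int_0^\infty(I+tD)^{-1}z\,w(t)\,dt}{\int_0^\infty w(t)\,dt},\qquad
R(\hat\beta_1^{\rm HS};h,\kappa)=R^{\rm RFM}-E\,\frac{4w(0)}{\int_0^\infty w(t)\,dt}.
$$

*In particular, the risk is strictly below $R^{\rm RFM}$ for all $h,\kappa$. At $\kappa=0$ the bias vanishes and the gain is at least $H$, where*

$$
H\ge T_3,\qquad H\asymp H_0 .
$$

*If $T_3=0$, the risk equals $R^{\rm RFM}$. If $k=0$, these statements hold exactly for each $n$, with $B_n$ in place of $B$.*

**Proof.** See Appendix B.1. □

Our main result determines what any estimator can achieve.

**Theorem 2.** *Suppose Assumption 1 holds. If $T_3=0$, then $\Gamma=0$. If $T_3>0$, then*

$$
\Gamma\asymp H_0\sqrt{\log(e\ell)\,\log(ea\ell)} . \tag{3}
$$

**Proof.** See Appendix B.2. □

**Corollary 1.** *Under Assumption 1, a dominating estimator with positive gain exists if and only if $\lambda\beta_1\ne0$ or $\operatorname{rank}(B_{12})\ge3$. Whenever one exists, $\hat\beta_1^{\rm HS}$ is such an estimator.*

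By (2), $\Gamma$ is a function of the $d_j$ and $s$. Its leading constant can be found in two limits.

**Theorem 3.** *(a) If $d_1>0$ is fixed, $d_2=0$ and $s\downarrow0$, then*

$$
\Gamma\sim\frac1\pi\sqrt{2d_1\,s\log(1/s)} .
$$

*(b) If $d_1\ge d_2>0$ are fixed and $T_3\downarrow0$, then*

$$
\Gamma\sim\sqrt{d_1d_2}\;\frac{\log\log(1/T_3)}{\log(1/T_3)} .
$$

**Proof.** See Appendix B.3. □

Dominance is usually proved by checking that Stein's unbiased estimate of $G_g$ is non-negative. In coordinates where $D$ is diagonal, this estimate is

$$
S_g(z)=s-2\sum_jd_j\,\partial_jg_j(z)-\|g(z)\|_D^2 .
$$

The next theorem gives the limit of that method.

**Theorem 4.** *Let $T_3>0$. If $g$ is weakly differentiable, has finite risk and satisfies $S_g\ge0$ almost everywhere, then $G_g(0)\lesssim H$.*

**Proof.** See Appendix B.4. □

These results have the following consequences.

1. The limiting rule of $\hat\beta_1^{\rm HS}$ satisfies $S_g>0$. By Theorem 4, it is optimal up to a constant among rules with $S_g\ge0$.
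2. The logarithmic factor in (3) tends to infinity as $T_3/T_1\to0$. In that regime, a rule of optimal order cannot satisfy $S_g\ge0$.
3. Removing the ridge bias accounts for only $s$ of the gain. In Theorem 3, $\Gamma/s\to\infty$ whenever $s>0$.
4. For $k=0$ and $p_2\ge3$, the Stein-type estimator of [3] corresponds to $g(z)=-(p_2-2)z/\|z\|^2$, for which $G_g(0)=(1-2/p_2)\operatorname{tr}D$. If $B_{12}$ has rank one or two, this is positive while $\Gamma=0$. That estimator then does not dominate.

## 4. Examples

### 4.1. Equicorrelated Predictors

Take $Q=I$ and $B=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$ with $0<\rho<1$. This is the correlation pattern simulated in [3]. The block $B_{12}$ has rank one, and

$$
d_1=\frac{p_1p_2\rho^2}{(1-\rho)\{1+(p_1-1)\rho\}\{1+(p_1+p_2-1)\rho\}} .
$$

If $\lambda=0$, no dominating estimator has a positive gain, however large $p_2$ is. If $\lambda\beta_1\neq0$, the HS estimator dominates strictly. For $s\le d_1$ its gain is at least a constant multiple of $\sqrt{d_1s}$.

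### 4.2. Comparison with Trace Bounds

Table 1 compares the trace bound $T_3$, the guarantee $H$ of Theorem 1, and the optimum $\Gamma$.

**Table 1.** Gains at the sub-model. The first three rows refer to $\varepsilon\downarrow0$.

| Positive $d_j$ | $s$ | $T_3$ | $H$ | $\Gamma$ |
|---|---|---|---|---|
| $1$ | $\varepsilon$ | $\varepsilon$ | $\asymp\sqrt\varepsilon$ | $\sim\pi^{-1}\sqrt{2\varepsilon\log(1/\varepsilon)}$ |
| $1,\varepsilon,\varepsilon$ | $0$ | $\varepsilon$ | $\asymp\sqrt\varepsilon$ | $\asymp\sqrt{\varepsilon\log(1/\varepsilon)}$ |
| $1,1,\varepsilon$ | $0$ | $\varepsilon$ | $\asymp1/\log(1/\varepsilon)$ | $\sim\log\log(1/\varepsilon)/\log(1/\varepsilon)$ |
| $r\ge3$ ones | $0$ | $r-2$ | $r-2$ | between $r-2$ and $r$ |

## 5. Conclusions

For the Gaussian LMM under Assumption 1, we have found the order of the largest sub-model gain compatible with asymptotic dominance of the ridge estimator. It depends on the design, the loss and the ridge bias only through $T_1,T_2,T_3$. The explicit HS estimator attains it up to the logarithmic factor in (3).

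That factor grows slowly, and the rules that attain it oscillate, so the HS estimator is the more practical choice. We have not optimized the constants in Theorem 2. Our results do not cover estimated variance components or designs with more predictors than observations. Both are natural subjects for further work.

## Appendix A

**Proof of Proposition 1.** Write $\Gamma(s)$ for the right side of (2), with $D$ fixed. Components of $g$ in the kernel of $D$ have no effect and are set to zero.

*Continuity.* The risk is convex in $g$, so $\Gamma(s)-s$ is concave. It is also bounded and non-decreasing. By Fatou's lemma, each map $g\mapsto E_\theta\|z+g-\theta\|_D^2$ is lower semicontinuous on $L^2(\mathcal N(0,I))$. Being convex, it is weakly lower semicontinuous. Nearly optimal rules for $s_m\downarrow s$ are bounded in this space, and a weak limit point shows that $\Gamma(s)$ is right-continuous. Hence $\Gamma(s)-s$ is uniformly continuous on $[0,\infty)$.

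*Attainment.* Under $K_n$, $z_n\sim\mathcal N(\theta_n,I)$ with $\theta_n\to\theta=B_{22.1}^{1/2}\kappa$, and

$$
\sqrt n(\tilde\beta_1-\beta_{1(n)})=e_n-M_n(z_n-\theta_n), \tag{A1}
$$

where $e_n\sim\mathcal N(0,B_{11,n}^{-1})$ is independent of $z_n$. Let $g$ have finite risk everywhere. The densities of the $z_n$ are bounded by a multiple of a finite sum of $\mathcal N(\theta',I)$ densities. Thus $\|g(z_n)\|^2$ is uniformly integrable, and by dominated convergence the estimator $\tilde\beta_1-n^{-1/2}Mg(z_n)$ has asymptotic risk $R^{\rm RFM}-G_g(\theta)$. This proves $\Gamma\ge\Gamma(s)$.

To remove the dependence on $s$, take a grid $0,\delta,\dots,J\delta$. To the point $j\delta$ attach a nearly optimal rule for $\Gamma((j-1)_+\delta)$. Interpolate these rules linearly, keep the last one beyond $J\delta$, and evaluate at $\hat s$. Since $\hat s\to s$ in probability and only finitely many rules occur, the limiting risk is that of the rule evaluated at $s$. By convexity this rule has $G_g\ge0$. By uniform continuity and boundedness of $\Gamma(s)-s$, its gain is at least $\Gamma(s)-\varepsilon$ for all $s$ when $\delta$ is small and $J\delta$ is large.

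*Converse.* Let $\hat\beta_1^*$ dominate with gain $\gamma$. Under $h=0$, $\kappa=0$, the vector $\sqrt n(\hat\beta_1^*-\beta_1,\ \tilde\beta_1-\beta_1,\ \tilde\beta_2)$ is tight. Along a subsequence it converges in law to some $(\hat h,\xi_1,\xi_2)$. The likelihood ratio for $\nu=(h,\kappa)$ converges jointly to $\exp(\nu^TB\xi-\nu^TB\nu/2)$.

By Le Cam's third lemma [23, Theorem 6.6], the limit law under $\nu$ is obtained by tilting with this ratio. So $\hat h$ is a randomized estimator of $h$ based on $\xi\sim\mathcal N(\nu,B^{-1})$. By Fatou's lemma its risk is at most $R^{\rm RFM}$, and at most $R^{\rm RFM}-\gamma$ when $\kappa=0$.

The vectors $y=\xi_1+B_{11}^{-1}B_{12}\xi_2$ and $z=B_{22.1}^{1/2}\xi_2$ are independent, with laws $\mathcal N(\eta,B_{11}^{-1})$ and $\mathcal N(\theta,I)$, where $\eta=h+M\theta$. Give $\eta$ the prior $\mathcal N(0,mI)$, and let $\hat\eta(y)$ be its posterior mean. For each $\theta$,

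$$
E\|\hat h-h\|_Q^2=\operatorname{tr}(QB_{11}^{-1})-\varepsilon_m+E\|\hat h-\hat\eta+M\theta\|_Q^2,
$$

where $\varepsilon_m\downarrow0$ does not depend on $\theta$. The function $E(\hat h-\hat\eta\mid z)$ is also free of $\theta$. Write its $Q$-orthogonal projection on the range of $M$ as $-M(z+g(z))$. By Jensen's inequality, the last expectation is at least $E_\theta\|z+g-\theta\|_D^2$. Hence $\gamma\le\Gamma(s+\varepsilon_m)$, and we let $m\to\infty$. □

## Appendix B

Rotate $z$ so that $D$ is diagonal. Adding coordinates with $d_j=0$ does not change (2), since one may set their means to zero and average them out. We therefore assume $p_2\ge3$.

Both $G_g$ and $S_g$ are concave in $g$. Stein's identity $G_g(\theta)=E_\theta S_g$ holds when each $g_j$ is continuously differentiable in $z_j$ and both $g_j$ and $\partial_jg_j$ grow at most polynomially. Let $\phi$ and $\psi_b$ be the $\mathcal N(0,I)$ and $\mathcal N(0,2b^2I)$ densities in the dimension required, and write $\psi=\psi_1$.

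We first collect five lemmas.

**Lemma A1.** *If $T_3>0$, then $H\ge T_3$ and $H\asymp H_0$.*

**Proof.** The Laplace transform of $s+\sum d_jU_j^2$ gives

$$
\frac1H=\frac12\int_0^\infty e^{-st/2}\prod_j(1+td_j)^{-1/2}dt . \tag{A2}
$$

Let $P(t)=e^{-st/2}\prod_{j\ge3}(1+td_j)^{-1/2}$. Then

$$
-P'(t)\ge\frac{T_3P(t)}{2(1+td_3)}\ge\frac{T_3P(t)}{2\sqrt{(1+td_1)(1+td_2)}},
$$

and integration gives $1\ge T_3/H$.

On $[1/T_2,e/T_3]$, the integrand of (A2) is at least $e^{-e/2}/(2t\sqrt{T_1T_2})$. Hence $H\lesssim H_0$. Grouping the indices modulo 3 gives

$$
e^{st}\prod_j(1+td_j)\ge\prod_{i=1}^3(1+tT_i/3). \tag{A3}
$$

Splitting at $1/T_2$ and $1/T_3$ shows that $\int_0^\infty\prod_{i\le3}(1+tT_i)^{-1/2}dt\le(3+\ell)/\sqrt{T_1T_2}$. Hence $H\ge H_0/6$. □

**Lemma A2.** *Let $T_3>0$, $r\in\{0,1,2\}$ and $z'=(z_j)_{j>r}$. There is a positive function $W_r(z')$ with*

$$
E_0\frac1{W_r}=\frac14\int_0^\infty e^{-st/4}\prod_{j\le r}\{4\pi(1+td_j)\}^{-1/2}\prod_{j>r}(1+td_j/2)^{-1/2}dt\le\frac1H \tag{A4}
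$$

*and with the following property. For any $b_1,\dots,b_r\ge1$, some rule obeying Stein's identity satisfies*

$$
S_g(z)\ge W_r(z')\prod_{j\le r}\psi_{b_j}(z_j).
$$

**Proof.** Put $b_j=1$ for $j>r$, and define

$$
p_t(z)=\prod_j\psi_{\sqrt{b_j^2+td_j}}(z_j),\qquad u=\int_0^\infty e^{-st/4}p_t\,dt,\qquad g=2\nabla\log u .
$$

The integral converges by (A3). Each $g_j$ is $-z_j$ times a weighted average of $(b_j^2+td_j)^{-1}$, so $g$ and its derivatives grow polynomially. Since $\partial_tp_t=\sum d_j\partial_j^2p_t$, integration by parts in $t$ gives $4\sum d_j\partial_j^2u=su-4p_0$. Therefore

$$
S_g=s-4\sum_jd_j\partial_j^2u/u=4p_0/u . \tag{A5}
$$

In $u$, replace each of the first $r$ factors of $p_t$ by its upper bound $\{4\pi(1+td_j)\}^{-1/2}$, and call the result $\bar u(z')$. The required bound holds with $W_r=4\prod_{j>r}\psi(z_j)/\bar u(z')$, which does not depend on the $b_j$. The equality in (A4) follows from

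$$
E_0\{\psi_{\sqrt{1+td_j}}(z_j)/\psi(z_j)\}=(1+td_j/2)^{-1/2}.
$$

The inequality follows from (A2) after replacing $t$ by $2t$. □

Put $\tau_1=1/(2\pi)$ and $\tau_2=1/(16\pi)$. Thus $\tau_r$ is $(2\pi)^{-r}$ times the volume of the ball of radius $1/2$ in $\mathbb R^r$.

**Lemma A3.** *Let $r\in\{1,2\}$, $b\ge1$, $\Omega\ge1$ and $\alpha=1+1/(2b^2)$. There is a smooth real function $\zeta$ on $\mathbb R^r$ such that*

$$
\int\zeta=1,\qquad \phi*\zeta\ge0,\qquad (\phi*\zeta)(0)\ge\tau_r\Omega^r,\qquad |\zeta|\le C_b\,\Omega^re^{\alpha\Omega^2/2}\psi_b .
$$

**Proof.** Let $\mu$ be the law of the difference of two independent uniform points in the ball of radius $1/2$. Its characteristic function $\hat\mu$ is non-negative, with $\hat\mu(0)=1$. By Plancherel's theorem, $\int\hat\mu=1/\tau_r$. Set $\bar\psi=\phi*\psi_b$ and $Z=\int\bar\psi(\theta)\hat\mu(\Omega\theta)\,d\theta$. Then

$$
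c_b\Omega^{-r}\le Z\le\bar\psi(0)\Omega^{-r}/\tau_r .
$$

Define

$$
\zeta(z)=Z^{-1}\psi_b(z)\int\exp\{i\alpha\Omega\,\xi^Tz+\alpha\Omega^2\|\xi\|^2/2\}\,\mu(d\xi).
$$

Gaussian integration gives $(\phi*\zeta)(\theta)=Z^{-1}\bar\psi(\theta)\hat\mu(\Omega\theta)$. All the claims follow, since $\mu$ is symmetric and supported in the unit ball. □

For $v$ on $\mathbb R^r$, let $\|v\|_*$ be the supremum of $\int|v|$ over unit cubes. The *spectrum* of a function is the support of its Fourier transform.

**Lemma A4.** *Let $r\in\{1,2\}$ and $J=c_0+\phi*v_0+\sum_{j=1}^r\partial_j\phi*v_j$, where $c_0$ is a constant and all $\|v_j\|_*\le N$. For $\varepsilon\in(0,1]$ and $\Omega\ge1$, we can write $J=J_1+J_2$, where $J_1$ has spectrum in the ball of radius $(1+\varepsilon)\Omega$ and*

$$
\|J_1\|_\infty\le C_\varepsilon\Omega^r\|J\|_*,\qquad \|J_2\|_\infty\le C_\varepsilon N\Omega^5e^{-\Omega^2/2}.
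$$

*In particular, if $r=1$, $\|J\|_*\lesssim m$ and $N\lesssim mL$ with $L\ge1$, then*

$$
|J(0)|\lesssim m\sqrt{\log(eL)} . \tag{A6}
$$

**Proof.** Choose $K$ whose Fourier transform is smooth, equals 1 on the unit ball, and vanishes outside the ball of radius $1+\varepsilon$. Put $J_1=\Omega^rK(\Omega\,\cdot)*J$. The first bound follows by summing over unit cubes.

The remainder is a sum of convolutions of the $v_j$ with kernels whose transforms are $\{1-\hat K(\xi/\Omega)\}e^{-\|\xi\|^2/2}$ times $1$ or $i\xi_j$. Apply $(1-\Delta_\xi)^2$ to these transforms and invert. Each kernel is then bounded by

$$
C_\varepsilon(1+\|z\|^2)^{-2}\int_{\|\xi\|\ge\Omega}\|\xi\|^5e^{-\|\xi\|^2/2}d\xi ,
$$

which gives the second bound. For (A6), take $\varepsilon=1$ and $\Omega^2=4\log(eL)$. □

**Lemma A5** (Siegel [21]; see also [22])**.** *Let $f\ge0$ be continuous and integrable on $\mathbb R^r$, $r\in\{1,2\}$, with spectrum in the closed ball of radius $\Omega$. Then $f(0)\le\tau_r\Omega^r\int f$.*

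### Appendix B.1

**Proof of Theorem 1.** The correction $\sqrt n(\hat\beta_1^{\rm HS}-\tilde\beta_1)$ is a function of $(z_n,M_n,\hat s)$, with norm at most $\|M_n\|\|z_n\|$. We check that this function is continuous.

At a point with $T_3>0$, continuity follows from (A3) and dominated convergence. At a point with $T_3=0$, we have $\int w=\infty$. Along a sequence approaching that point, the integrals of the weights tend to infinity by Fatou's lemma, while the weights are at most 1. The normalized weights therefore put vanishing mass on bounded intervals. Since $\|M(I+tD)^{-1}z\|_Q\le\|z\|/(2\sqrt t)$, the correction tends to zero.

By (A1), continuity and uniform integrability, the first two moments of $\sqrt n(\hat\beta_1^{\rm HS}-\beta_{1(n)})$ converge to those of $e-M\{z+g(z)-\theta\}$. Here $e\sim\mathcal N(0,B_{11}^{-1})$ is independent of $z$. The rule $g$ is zero if $T_3=0$. Otherwise it is the rule of Lemma A2 with $r=0$, because $w(t)$ is a constant multiple of $e^{-st/4}p_t(z)$.

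The bias formula follows, and the bias vanishes at $\theta=0$ because $g$ is odd. The risk formula follows from (A5). Jensen's inequality and (A4) give

$$
G_g(0)=E_0S_g\ge1/E_0(1/S_g)\ge H .
$$

Lemma A1 gives the bounds on $H$. If $k=0$, then $\hat s=0$ and (A1) applies without passing to the limit. □

### Appendix B.2

**Proof of Theorem 2.** Assume first that $T_3>0$. We use the identities

$$
T_1=a\ell H_0,\qquad T_2=\ell H_0/a .
$$

Steps 1–3 prove the upper bound, and Step 4 proves the lower bound.

*Step 1: reduction to the plane.* Let $G_g\ge0$ and set $\theta_j=0$ for $j\ge3$. For $j=1,2$, put $v_j(z_1,z_2)=d_jE(g_j\mid z_1,z_2)$. Discard the loss in the other coordinates and apply Jensen's inequality. Since $d_j\le T_j$, we obtain

$$
0\le G_g(\theta_1,\theta_2,0,\dots,0)\le A-q,
$$

where

$$
A=T_3-2\sum_{j\le2}\partial_j(\phi*v_j),\qquad q=\phi*\sum_{j\le2}v_j^2/T_j .
$$

It suffices to bound $A(0)$.

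*Step 2: averages over boxes.* We use only $0\le q\le A$ and $\sum_j(\phi*v_j)^2/T_j\le q$. For a compactly supported Lipschitz function $f$,

$$
\int Af^2=T_3\int f^2+4\sum_{j\le2}\int f\,(\phi*v_j)\,\partial_jf
\le T_3\int f^2+\frac12\int Af^2+8\sum_{j\le2}T_j\int(\partial_jf)^2 .
$$

Hence $\int Af^2\le4\mathcal E(f)$, where

$$
\mathcal E(f)=T_3\int f^2+4\sum_{j\le2}T_j\int(\partial_jf)^2 .
$$

Call any translate of $[-a,a]\times[-1,1]$ a *box*. Let $\varrho$ be the distance from its centre in the coordinates $(\theta_1/a,\theta_2)$. Take $f=1$ for $\varrho\le2$, and $f=\{1-4\ell^{-1}\log(\varrho/2)\}_+$ otherwise. Then $f=1$ on the box. Since $T_3=T_2e^{1-\ell}$,

$$
\mathcal E(f)\le a\,(4\pi T_3e^{\ell/2}+32\pi T_2/\ell)\lesssim H_0 . \tag{A7}
$$

The convolution of $\phi$ with the indicator of a box is bounded below on that box by an absolute constant. Therefore, for every box,

$$
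\int_{\rm box}A\lesssim H_0,\qquad \int_{\rm box}v_j^2\lesssim T_jH_0\quad(j=1,2). \tag{A8}
$$

*Step 3: from averages to a point.* For $c\in\mathbb R$, let $\chi(x)=e^{-(x-c)^2/(2a^2)}$ and

$$
J_c(\theta_2)=\int A(\theta_1,\theta_2)\chi(\theta_1)\,d\theta_1 .
$$

Summing (A8) over boxes gives $\|J_c\|_*\lesssim H_0$. With $\bar\chi=\phi*\chi$, we have $J_c=\text{constant}+\phi*w_0+\phi'*w_1$, where

$$
w_0=2\int v_1\bar\chi'\,dz_1,\qquad w_1=-2\int v_2\bar\chi\,dz_1 .
$$

Now $|\bar\chi|+a|\bar\chi'|\lesssim e^{-(x-c)^2/(8a^2)}$. The Cauchy–Schwarz inequality and (A8) give

$$
\|w_0\|_*\lesssim a^{-1}\sqrt{aT_1H_0}=H_0\sqrt\ell,\qquad \|w_1\|_*\lesssim\sqrt{aT_2H_0}=H_0\sqrt\ell .
$$

By (A6), $J_c(0)\lesssim H_0\sqrt{\log(e\ell)}$ for every $c$. Since $A\ge0$, it follows that

$$
\|A(\cdot,0)\|_*\lesssim H_0\sqrt{\log(e\ell)} .
$$

The function $A(\cdot,0)$ also has the form in Lemma A4. It equals $T_3+\phi*\tilde w_0+\phi'*\tilde w_1$, with

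$$
\tilde w_0=-2\int v_2\,z_2\phi(z_2)\,dz_2,\qquad \tilde w_1=-2\int v_1\phi(z_2)\,dz_2 .
$$

By (A8), $\|\tilde w_i\|_*\lesssim\sqrt{T_1H_0}=H_0\sqrt{a\ell}$. A second use of (A6) gives

$$
G_g(0)\le A(0)\lesssim H_0\sqrt{\log(e\ell)\log(ea\ell)} .
$$

*Step 4: construction.* If $d_1<T_1/3$, then $T_3>T_1/3$. Both $a$ and $\ell$ are then bounded, and Theorem 1 gives the lower bound. So assume $d_1\ge T_1/3$.

Apply Lemma A2 with $r=2$, and put $W=\min(W_2,H)$. Then $E_0W\ge1/E_0(1/W)\ge H/2$. The choices $(b_1,b_2)=(1,1)$ and $(a,1)$ give rules $g^{(1)},g^{(2)}$ with

$$
S_{g^{(1)}}+S_{g^{(2)}}\ge W\Psi,\qquad \Psi=\{\psi(z_1)+\psi_a(z_1)\}\psi(z_2).
$$

We add a third rule that moves part of this gain towards the origin.

Take $\zeta_1,\zeta_2$ from Lemma A3 with $r=b=1$ and

$$
\Omega_1^2=1+\tfrac14\log(a\ell),\qquad \Omega_2^2=1+\tfrac14\log\ell .
$$

If $d_2<T_2/2$, then $\ell\le\log(2e)$, and we take $\zeta_2=\psi$ instead. In either case,

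$$
|\zeta_1|\lesssim(a\ell)^{1/4}\psi,\qquad |\zeta_2|\lesssim\ell^{1/4}\psi,\qquad \phi*\zeta_j\ge0,\qquad (\phi*\zeta_j)(0)\gtrsim\Omega_j .
$$

Define

$$
F_1=\zeta_2(z_2)\int_{-\infty}^{z_1}(\zeta_1-\psi_a),\qquad F_2=\psi_a(z_1)\int_{-\infty}^{z_2}(\zeta_2-\psi).
$$

Then $\partial_1F_1+\partial_2F_2=\zeta_1(z_1)\zeta_2(z_2)-\psi_a(z_1)\psi(z_2)$. Both integrands have total integral zero, so each primitive can be bounded by its nearer tail. Using $\int_{|x|}^\infty\psi_b\lesssim b\psi_b(x)$ and $b\psi_b\le1$, we get

$$
F_1^2\lesssim\sqrt\ell\,\{\sqrt{a\ell}\,\psi(z_1)+a\psi_a(z_1)\}\psi(z_2),\qquad F_2^2\lesssim a^{-1}\sqrt\ell\,\psi_a(z_1)\psi(z_2).
$$

Moreover, $W/d_1\lesssim1/(a\ell)$. Either $F_2\equiv0$, in which case terms with $j=2$ are omitted, or $W/d_2\lesssim a/\ell$. Consequently $W\sum_jF_j^2/d_j\le C\Psi$ with $C$ absolute.

Set $g^{(3)}_j=-\varepsilon WF_j/(2d_j)$ for $j\le2$, with the other components zero. Since $W$ does not depend on $z_1,z_2$, Stein's identity applies, and

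$$
\sum_{i=1}^3S_{g^{(i)}}\ge W\{(1-\varepsilon-C\varepsilon^2)\Psi+\varepsilon\zeta_1\zeta_2\}\ge\varepsilon W\zeta_1\zeta_2
$$

for a small absolute $\varepsilon>0$. By concavity, the average $g$ of the three rules satisfies

$$
G_g(\theta)\ge\frac\varepsilon3\,(E_\theta W)\,(\phi*\zeta_1)(\theta_1)\,(\phi*\zeta_2)(\theta_2)\ge0 .
$$

At the origin this is $\gtrsim H\Omega_1\Omega_2$, which proves (3).

Finally, suppose $T_3=0$. The value of (2) is non-decreasing in $s$, and the right side of (3) tends to zero as $s\downarrow0$. Hence $\Gamma=0$. □

### Appendix B.3

**Proof of Theorem 3.** Write $\sigma=T_3$. In case (a), put $r=1$ and $c=4\sqrt{d_1\sigma}$. In case (b), put $r=2$ and $c=16\pi\sqrt{d_1d_2}/\log(1/\sigma)$. Both assertions then read

$$
\Gamma\sim\tau_r\,c\,\{\log(1/c)\}^{r/2}.
$$

In this proof, $O(\cdot)$ may depend on $d_1,\dots,d_r$ and on fixed auxiliary parameters. Note that $H_0=O(c)$.

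*Upper bound.* Let $G_g\ge0$. Average out the coordinates $j>r$ as in Step 1 of Appendix B.2. On $\mathbb R^r$ this gives

$$
0\le G_g\le J:=\sigma-2\sum_{j\le r}\partial_j(\phi*v_j)-\phi*\sum_{j\le r}v_j^2/d_j .
$$

Step 2 applies, with $v_2=0$ when $r=1$. It gives $\|J\|_*=O(c)$ and $\|v_j^2\|_*=O(c)$. Integration by parts, Jensen's inequality and completion of the square give

$$
\int Jf^2\le\sigma\int f^2+4\sum_{j\le r}d_j\int(\partial_jf)^2 .
$$

Since $J\ge0$, this extends from compactly supported $f$ to $f\in H^1(\mathbb R^r)$.

Put $y_j=\theta_j/\sqrt{d_j}$, and take $f=1$ on $\mathcal U=\{\|y\|\le1\}$. Outside $\mathcal U$, take

$$
f=e^{-\sqrt\sigma(|y|-1)/2}\quad(r=1),\qquad 
f=\Big(1-\frac{\log\|y\|}{\log L}\Big)_+,\quad L=\frac{\sigma^{-1/2}}{\log(1/\sigma)}\quad(r=2).
$$

The right side equals $\sqrt{d_1}(2\sigma+4\sqrt\sigma)$ for $r=1$. It is at most $\sqrt{d_1d_2}(\pi\sigma L^2+8\pi/\log L)$ for $r=2$. In both cases,

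$$
\int_{\mathcal U}J\le(1+o(1))\,c . \tag{A9}
$$

Apply Lemma A4 with $N=O(\sqrt c)$ and $\Omega^2=(1+\varepsilon)\log(1/c)$. Then $\|J_2\|_\infty=o(c)$. The functions $J_1(\cdot/\Omega)/(c\Omega^r)$ are uniformly bounded and have spectrum in the ball of radius $1+\varepsilon$. By Bernstein's inequality they are equicontinuous.

Along any sequence of rules with $\sigma\to0$, a subsequence of these functions therefore converges locally uniformly to some $f_\infty$ with spectrum in that ball. We have $f_\infty\ge0$ because $J\ge0$, and $\int f_\infty\le1$ by (A9). Lemma A5 gives $f_\infty(0)\le\tau_r(1+\varepsilon)^r$. Since $G_g(0)\le J(0)$, letting $\varepsilon\downarrow0$ proves the upper bound.

*Lower bound.* Formula (A4) gives $E_0(1/W_r)\le(1+o(1))/c$. Indeed, for $r=1$ it is at most

$$
\frac14\int_0^\infty e^{-\sigma t/4}(4\pi td_1)^{-1/2}dt=\frac1c .
$$

For $r=2$ it is at most

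$$
\frac1{16\pi}\int_0^\infty\{(1+td_1)(1+td_2)(1+t\sigma/2)\}^{-1/2}dt=\frac{1+o(1)}c .
$$

Fix $\eta\in(0,1/2)$ and $b\ge1$, and put $W=\min(W_r,c/\eta)$. By Jensen's inequality, $E_0W\ge(1-o(1))c/(1+\eta)$. Lemma A2 gives a rule $g^{(1)}$ with $S_{g^{(1)}}\ge W\psi_b(z_1,\dots,z_r)$. Take $\zeta$ from Lemma A3 with $\alpha\Omega^2=(1-\eta)\log(1/c)$.

We solve $\operatorname{div}F=f$ for $f=\zeta-\psi_b$. If $r=1$, take $F=\int_{-\infty}^{z_1}f$. If $r=2$, put $\bar f(z_2)=\int f\,dz_1$ and take

$$
F_1=\int_{-\infty}^{z_1}\{f(x,z_2)-\psi_b(x)\bar f(z_2)\}\,dx,\qquad F_2=\psi_b(z_1)\int_{-\infty}^{z_2}\bar f .
$$

Each integrand has total integral zero. Gaussian tail bounds give $\|F\|=O(\Omega^re^{\alpha\Omega^2/2})\psi_b$. Hence $c\|F\|^2\le o(1)\psi_b$, uniformly in $z$.

Let $g_j^{(2)}=-(1-2\eta)WF_j/(2\eta d_j)$ for $j\le r$, with the other components zero. Put $g=(1-\eta)g^{(1)}+\eta g^{(2)}$. For small $\sigma$, concavity gives

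$$
S_g\ge(1-2\eta)W\zeta+W\Big\{\eta\psi_b-\frac{c\|F\|^2}{4\eta^2d_r}\Big\}\ge(1-2\eta)W\zeta .
$$

Thus $G_g\ge0$ and $G_g(0)\ge(1-2\eta)\tau_r\Omega^rE_0W$. Let $\sigma\downarrow0$, and then let $\eta\downarrow0$ and $b\to\infty$, so that $\alpha\to1$. □

### Appendix B.4

**Proof of Theorem 4.** For a compactly supported Lipschitz function $f$ on $\mathbb R^{p_2}$,

$$
\int S_gf^2=\int\Big\{sf^2+\sum_jd_j(4fg_j\partial_jf-f^2g_j^2)\Big\}\le s\int f^2+4\sum_jd_j\int(\partial_jf)^2 .
$$

Since $S_g\ge0$, Fatou's lemma extends this inequality to $f\in H^1(\mathbb R^{p_2})$. Take

$$
f(z)=f_0(z_1,z_2)\prod_{j\ge3}\phi(z_j)^{1/2},
$$

where $f_0$ is the box function in (A7). As $4\int\{(\phi^{1/2})'\}^2=1$, the right side is at most $\mathcal E(f_0)\lesssim H_0$. Thus $E_0(S_g\mid z_1,z_2)$ has Lebesgue integral $\lesssim H_0$ over every unit square. Summing against $\phi(z_1)\phi(z_2)$ gives $E_0S_g\lesssim H_0\asymp H$.

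It remains to identify $E_0S_g$. Take smooth cutoffs $\chi_m\uparrow1$ with $\|\nabla\chi_m\|_\infty\to0$. Integration by parts gives

$$
E_0(\chi_mS_g)=E_0\{\chi_m(s-2z^TDg-\|g\|_D^2)\}+2E_0(\nabla\chi_m^TDg).
$$

The left side tends to $E_0S_g$ by monotone convergence. The right side tends to $G_g(0)$ because the risk is finite. □
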